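# Adaptive Match-Making with Personal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A match-making service schedules dates, whose outcomes are random, among people who each accept a limited number of them. Golovin and Krause showed that the adaptive greedy policy is a $1/3$-approximation for any monotone submodular objective. Both objectives they propose are sums of utilities, one for each person. We ask what this structure is worth. We show that a schedule fixed in advance, and computable in polynomial time, obtains more than $0.55$ of the value of the optimal adaptive policy on every graph. The ratio becomes the optimal $1-1/e-\epsilon$ on bipartite graphs, and the same ratio holds on all graphs if each person accepts one extra date. The main tool is a sharp extension of dependent rounding to non-bipartite graphs. If the shortest odd cycle has length $g$, then an additive slack of $1/g$ in the degree constraints suffices to preserve all marginals and all submodular utilities at the vertices. No smaller slack preserves even the marginals.

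## 1. Introduction

The greedy algorithm is the standard method for maximizing a monotone submodular function over a $p$-independence system, where it yields a $1/(p+1)$-approximation [1, 2]. Golovin and Krause [3] carried this guarantee over to adaptive policies and applied it to online dating. In their model people are vertices, possible dates are edges with independent random outcomes, and person $v$ accepts at most $d(v)$ dates. These constraints form a 2-independence system, so the greedy policy obtains $1/3$ of the optimal value. We know of no better published guarantee for this problem. For deterministic outcomes, the local search of Feldman et al. [4] achieves $1/2-\epsilon$, but combining it with the general adaptivity gap of 2 [5] gives only $1/4-\epsilon$.

Two objectives are proposed in [3]: the number of people who have at least one good date, and the sum over all people of the best score each one gives. In both, the objective is a sum of *personal utilities*, each depending only on one person's dates. Thus the objective and the constraints decompose over the same vertices, a fact that the greedy analysis does not use. Deterministic objectives of this form also arise in load balancing and word alignment; see Ferdous et al. [6], whose survey of algorithms lists $1/2-\epsilon$ as the best ratio. How well can personal utilities be optimized, and how much can any one person gain from the service's use of feedback?

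In this article we show that every adaptive policy can be replaced by a random schedule, fixed in advance, under which *every person* keeps at least a fraction

$$\rho = 1-\exp\left(-1+\frac{1}{\max\{5,\ g\, d_{\min}\}}\right) > 0.55 \qquad (1)$$

of their expected utility. Here $g$ is the length of a shortest odd cycle and $d_{\min}$ is the smallest capacity. For the total utility, the ratio $\rho-\epsilon$ is achievable in polynomial time. This exceeds $1/2$, so it is an improvement even for deterministic outcomes. The greedy policy, in contrast, can obtain less than $0.39$.

On bipartite graphs $\rho=1-1/e$, which is best possible. This case follows by combining known tools: the stochastic continuous greedy analysis of Asadpour and Nazerzadeh [7], and the rounding of Ageev and Sviridenko [8] and Gandhi et al. [9]. That rounding gets stuck on odd cycles, and our main contribution is to handle them. The schemes of Chekuri et al. [10] and Bansal [11] apply beyond bipartite graphs, but they provide concentration bounds for linear functions, whereas we must preserve submodular values. We determine exactly how much uniform slack in the degree constraints this requires.

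## 2. Background

We begin with the model, and then describe the property that we need from a rounding scheme.

### 2.1. Adaptive match-making

Let $G=(V,E)$ be a simple graph with $m$ edges and integer capacities $d(v)\ge1$. Let $\delta(v)$ be the set of edges at $v$. A set $M\subseteq E$ is *feasible* if $|M\cap\delta(v)|\le d(v)$ for all $v$. If $G$ is bipartite, we put $g=\infty$.

Each edge $e$ has an outcome $\Phi(e)$ in a finite set $O$. The outcomes are independent and have known distributions. A *policy* $\pi$ selects edges one at a time and sees the outcome of each. It is feasible if the selected set $E(\pi,\Phi)$ is always feasible. A *schedule* is a set of edges, possibly random, chosen independently of $\Phi$.

**Definition 1 (Personal utilities).** *A personal utility for $v$ is a monotone submodular function $\hat f_v:2^{\delta(v)\times O}\to\mathbb R_{\ge0}$ with $\hat f_v(\emptyset)=0$. The value of a policy $\pi$ to $v$ is*

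$$\mathrm{val}_v(\pi):=\mathbb E\big[\hat f_v(\{(e,\Phi(e)):e\in E(\pi,\Phi)\cap\delta(v)\})\big].$$

Let $\mathrm{OPT}$ be the maximum of $\sum_v\mathrm{val}_v(\pi)$ over feasible policies. We write $f_v(M)$ for the value to $v$ of selecting the fixed set $M$. The function $f_v$ is monotone submodular. Each $\hat f_v$ is given by a value oracle, and running times count oracle calls and arithmetic operations.

### 2.2. Dependent rounding

Let $P:=\{x\in[0,1]^E: x(\delta(v))\le d(v)\text{ for all }v\}$. The *slack* of $v$ at $x$ is $s(v):=d(v)-x(\delta(v))$.

The *multilinear extension* of a set function $h$ is $H(x):=\mathbb E[h(R)]$, where $R$ contains each element $e$ independently with probability $x_e$. If $h$ is submodular, the mixed second derivatives of $H$ are nonpositive and the pure ones vanish. Hence $H$ is convex along any direction with at most one positive and at most one negative entry [2].

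**Definition 2 (Dominance at a vertex).** *A random set $M\subseteq E$ dominates $x$ at $v$ if $\mathbb E[h(M\cap\delta(v))]\ge H(x)$ for every submodular $h:2^{\delta(v)}\to\mathbb R$.*

This is the submodular dominance of Qiu and Singla [12], restricted to one vertex. It implies the negative correlation inequalities of [9].

Being a convex combination of feasible sets is not enough for dominance. Take two triangles sharing a vertex $c$ with $d(c)\ge2$, give the other vertices capacity 1, and let $x\equiv1/2$. Then $x$ is the average of two feasible sets. Any feasible random set with these marginals always saturates the four outer vertices, so in each triangle it contains both edges at $c$ or neither. It contains at least one of them with probability $1/2$, whereas dominance requires $3/4$.

## 3. Dependent Rounding over General Graphs

Our main technical result is that a small slack at every vertex removes this obstruction.

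**Theorem 3.** *Suppose $x\in P$ has slack at least $1/g$ at every vertex. In polynomial time one can sample a feasible set $M$ that satisfies $\mathbb P[e\in M]=x_e$ for all $e$ and dominates $x$ at every vertex.*

The constant is optimal for every non-bipartite graph. For $0\le\sigma<1/g$, take unit capacities and put $(1-\sigma)/2$ on each edge of a shortest odd cycle. Every vertex has slack at least $\sigma$. However, the total mass exceeds $(g-1)/2$, the size of a largest matching in that cycle.

When there are triangles and capacities equal to 1, a slack of $1/3$ is expensive. In that case we use the following variant.

**Theorem 4.** *Let $U:=\{v:d(v)=1\}$. Suppose $x\in P$ has slack at least $1/5$ on $U$ and at least $2/5$ elsewhere. In polynomial time one can sample a feasible set $M$ that satisfies $\mathbb P[e\in M]\ge\frac7{10}x_e$ for all $e$ and dominates $x$ at every vertex outside $U$.*

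We prove the two theorems together. Let $\sigma_v$ denote the slack that the relevant hypothesis requires at $v$. The algorithm cancels even cycles as in [8, 9]. It then arranges for an outermost odd cycle to behave like a pendant edge, so that the cycle can serve as the end of an alternating path.

### 3.1. Moves

The algorithm repeatedly modifies $x$. Let $G_x$ be the graph of *fractional* edges, those with $0<x_e<1$. Let $A_v$ be the set of edges at $v$ with $x_e=1$, and let $r(v):=d(v)-|A_v|$. Call $v$ *free* if it has at most $r(v)$ fractional edges. We only ever change fractional edges, so a free vertex stays free and its capacity is never exceeded.

A *move* takes a nonzero direction $u$ supported on $G_x$ and numbers $a,b>0$. It replaces $x$ by $x+bu$ with probability $a/(a+b)$, and by $x-au$ otherwise. Thus it preserves expectations. The move is *full* if $a$ and $b$ are as large as the cube $[0,1]^E$ permits, in which case some edge becomes integral. It is *admissible* if

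- both outcomes lie in $P$, and
- at each $v$ with $r(v)\ge2$, the direction $u$ has at most one positive and at most one negative entry on $\delta(v)$.

There is no sign condition at vertices with $r(v)=1$. For Theorem 4 we also allow a fractional edge with both ends in $U$ to be *discounted*, that is, multiplied by $7/10$.

**Lemma 5.** *If a bounded number of admissible moves turn $x$ into the indicator vector of $M$, then $M$ has the properties in Theorem 3. If discounts are also applied, at most once per edge, then $M$ has the properties in Theorem 4.*

PROOF. The set $M$ is feasible because we never leave $P$. Without discounts, each coordinate is a martingale. With discounts, it becomes a martingale if we multiply it by $10/7$ from its discount onward. This proves the claims about marginals.

Fix a vertex $v$, outside $U$ if discounts are allowed, and a submodular function $h$ on $\delta(v)$. Put

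$$L(x):=h(A_v)+\sum_{e\in\delta(v)\setminus A_v}x_e\big(h(A_v\cup\{e\})-h(A_v)\big).$$

By submodularity, $L(x)\ge H(x)$. Let $\Lambda(x)$ equal $H(x)$ if $r(v)\ge2$, and $L(x)$ otherwise.

If $r(v)\ge 2$ before a move, then $H$ is convex along the move. Since $\Lambda\ge H$ afterwards, $\Lambda$ does not decrease in expectation. If $r(v)=1$, then $\Lambda$ is given by the same affine formula at both outcomes. This holds even when an edge at $v$ reaches 1, because the other fractional edges at $v$ must then be 0. If $r(v)=0$, nothing changes at $v$.

Thus $\Lambda$ is a submartingale. It starts at no less than $H(x)$ and ends at $h(M\cap\delta(v))$. $\square$

### 3.2. Petals

**Definition 6 (Petal).** *A petal is an odd cycle $c,v_1,\dots,v_{2k}$ of $G_x$ in which each $v_i$ has exactly two fractional edges and $r(v_i)=1$. We call $c$ the root and the $v_i$ the inner vertices.*

Label the edges $e_0,\dots,e_{2k}$ in order, with $e_0=cv_1$ and $e_{2k}=v_{2k}c$. Put

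$$p:=x_{e_0},\qquad q:=x_{e_{2k}},\qquad S:=\sum_{i\text{ odd}}s(v_i),\qquad T:=\sum_{i\text{ even}}s(v_i).$$

For $1\le i\le 2k$ we have

$$x_{e_i}=1-s(v_i)-x_{e_{i-1}}. \qquad (2)$$

It follows that $q=p+S-T$, so we may define

$$Y:=1-p-S=1-q-T. \qquad (3)$$

In a triangle, $Y$ is the value of the edge opposite the root. Reversing the labeling of a petal exchanges $p$ with $q$ and $S$ with $T$.

We can steer a petal of any length through the three numbers $(p,q,Y)$. Choose weights $w_i\ge0$, summing to 1 over each parity class, such that $s(v_i)=w_iS$ for odd $i$ and $s(v_i)=w_iT$ for even $i$. Given new values $(p',q',Y')$, define $S'$ and $T'$ by (3). Assign $p'$ to $e_0$, and solve (2) with the slacks $w_iS'$ and $w_iT'$. Then $e_{2k}$ receives $q'$.

This map is affine and sends $(p,q,Y)$ to the current edge values. The capacities of the inner vertices are respected whenever $S',T'\ge0$. A direction in $(p,q,Y)$ therefore defines a direction on the edges of the petal. We use two of them:

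- the *exchange* direction $(1,-1,0)$;
- the *pull* direction $(1,0,-\lambda)$, where $\lambda:=\max\{Y,0\}/(1-p)$.

An exchange preserves the slack of the root. A pull changes only one edge at the root.

For $\sigma>0$, call the petal *$\sigma$-ready* if

$$Y\le(1-p)\cdot\min\Big\{1-q,\ \frac{\sigma}{q+\sigma}\Big\}. \qquad (4)$$

By (3), the two bounds in (4) are equivalent to $Yq\le(1-q)S$ and $Yq\le\sigma S$, respectively. The first makes pulls safe. The second lets us finish if the root loses all its other fractional edges.

**Lemma 7.** *The following hold for any petal.*

*(a) If $p+q+Y\le1$, a full move in the exchange direction is admissible.*

*(b) If the petal is $\sigma$-ready, then (4) and $S,T\ge0$ hold everywhere along the pull direction, as long as $0\le p\le1$.*

*(c) If the petal is $\sigma$-ready and $p+q\le1-\sigma$, then $p+q+Y\le1$.*

PROOF. (a) The sum $p+q+Y$ is constant along the move. Inside the cube we therefore have $S=1-p-Y\ge q\ge0$ and $T\ge p\ge0$. The entries at the root are $+1$ and $-1$, and inner vertices have no sign condition.

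(b) Either $Y$ is constant and nonpositive, or it stays proportional to $1-p$. Since $q$ is constant, (4) persists. It implies $Y\le\min\{1-p,1-q\}$, which says that $S,T\ge0$.

(c) Since $1-p\ge q+\sigma$, we have $Y\le(1-p)-q\,\frac{1-p}{q+\sigma}\le1-p-q$. $\square$

The next lemma shows that the assumed slack is enough to make a petal ready.

**Lemma 8.** *Consider a petal with root $c$, all of whose non-free vertices $v$ have slack at least $\sigma_v$. We can either make one of its edges integral, or make it $\sigma$-ready for some $0<\sigma\le\sigma_c$. This takes at most one admissible move and, for Theorem 4, at most one discount per edge. Only edges of the petal change, and $s(c)$ does not decrease.*

PROOF. First suppose we are proving Theorem 3, and let $\sigma:=1/g$. Inner vertices are not free and $2k+1\ge g$, so

$$S\ge\sigma,\qquad T\ge\sigma,\qquad S+T\ge2k\sigma\ge1-\sigma.$$

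Unless $S$ or $T$ already equals $\sigma$, make an exchange move that is as long as possible, in both directions, subject to $x\in[0,1]^E$ and $S,T\ge\sigma$. This move is admissible and preserves $S+T$.

Suppose no edge becomes integral. After reversing the labeling if necessary, we have $S=\sigma$ and $T\ge1-2\sigma\ge\sigma$. If $Y\le0$, then (4) holds. Otherwise $Y+q=1-T\le2\sigma$, so $Yq\le\sigma^2=\sigma S$. Since $1-q=T+Y\ge\sigma$, we also have $Yq\le(1-q)S$. Hence the petal is $\sigma$-ready.

For Theorem 4, the same argument with $\sigma=1/5$ handles every petal of length at least 5. For triangles there are three cases.

*Case 1: $c\notin U$, and some inner vertex is outside $U$.* Label that vertex $v_1$, so that $S\ge2/5$ and $T\ge1/5$. Then $Y+q\le4/5$, which gives $Yq\le4/25\le\frac25S$. Also

$$(1-p)(1-q)=(S+Y)(T+Y)\ge\big(\tfrac25+Y\big)\big(\tfrac15+Y\big)=Y+\big(Y-\tfrac15\big)^2+\tfrac1{25}.$$

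So the petal is $\frac25$-ready.

*Case 2: $c\notin U$, and both inner vertices are in $U$.* Let $y$ be the value of $v_1v_2$, and discount this edge. Then $Y=0.7y$, both $p$ and $q$ are at most $0.8-y$, and $S\ge0.2+0.3y$. Hence $(1-p)(1-q)\ge(0.2+y)^2\ge0.8y\ge Y$. Moreover,

$$0.4\,S-Yq\ \ge\ 0.7y^2-0.44y+0.08\ >\ 0,$$

because the discriminant $0.1936-0.224$ is negative. So the petal is $\frac25$-ready.

*Case 3: $c\in U$.* The root is not free. The two triangle edges at a vertex sum to at most $0.8$ if that vertex is in $U$, and to at most $0.6$ otherwise. Discount every triangle edge with both ends in $U$. The resulting total $p+q+Y$ is bounded as follows.

- With no inner vertex in $U$, it is at most $(0.8+0.6+0.6)/2=1$.
- With one inner vertex in $U$, the old total was at most $1.1$, of which at most $0.6$ escapes the discount. The new total is at most $0.7\cdot1.1+0.3\cdot0.6=0.95$.
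- With both inner vertices in $U$, it is at most $0.7\cdot1.2=0.84$.

Lemma 7(a) now makes an edge integral. $\square$

### 3.3. The algorithm

PROOF OF THEOREMS 3 AND 4. While $G_x$ contains an even cycle, make a full move with alternating signs $\pm1$ along it. These moves are admissible and change no slack. Afterwards every block of $G_x$ is an edge or an odd cycle. Indeed, any other block contains three internally disjoint paths with common endpoints, and two of them form an even cycle. In particular, each edge now lies on at most one cycle. These properties persist, since $G_x$ only loses edges.

Call a petal *prepared* once Lemma 8 has made it ready. It keeps this status, together with its root and labeling, until one of its edges becomes integral. From then on, its inner vertices lie on no cycle. We maintain two invariants, both true at this point.

- (I1) A non-free vertex $v$ that lies on a cycle of $G_x$ has slack at least $\sigma_v$, unless it is an inner vertex of a prepared petal.
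- (I2) A prepared petal with root $c$ is $\sigma$-ready for some $0<\sigma\le\sigma_c$.

As long as a fractional edge remains, we perform the first of the following steps that applies.

*Step 1: some unprepared cycle is a petal for some choice of root.* Apply Lemma 8, whose hypothesis holds by (I1). Both invariants are preserved.

If Step 1 does not apply, fix a component $Q$ of $G_x$ that has an edge. An *end* of $Q$ is a free vertex of $Q$ or a prepared petal in $Q$. The *anchor* of an end is that vertex, or the root of that petal.

*Step 2: $Q$ has two ends.* Take a simple path between their anchors, possibly of length zero. This path uses no edge of a prepared petal, because inner vertices are not anchors and a petal can be entered and left only through its root. For each of the two ends that is a petal, extend the path by that petal's edge $e_0$. Give the edges of the extended path alternating signs $\pm1$. On each of these petals, use the pull direction multiplied by the sign of its $e_0$. Make a full move in the resulting direction.

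Apart from the inner vertices of these petals, every vertex sees at most two nonzero entries, of opposite signs. Slacks change only at free vertices and at those inner vertices. By Lemma 7(b), the move is admissible and (I2) persists. So does (I1).

*Step 3: $Q$ has at most one end.* We claim that $Q$ is a single prepared petal whose root is not free.

A vertex with exactly one fractional edge is free, since $x\in P$. A non-free vertex with exactly two fractional edges has $r(v)=1$. Hence each leaf block of $Q$ either contains a free vertex other than its cut vertex, or is a petal. Such a petal is prepared, because Step 1 does not apply. If $Q$ had several blocks, it would have two leaf blocks and thus two ends. A single edge has two ends, and so does a cycle with two free vertices. So $Q$ is a prepared petal. A free root would be a second end, which proves the claim.

The root $c$ therefore has $r(c)=1$, and (I1) gives $1-p-q=s(c)\ge\sigma_c$. By (I2) and Lemma 7(c), we have $p+q+Y\le1$. Make the full move of Lemma 7(a). This destroys the cycle and preserves both invariants.

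Step 1 is applied at most once to each cycle, so each edge is discounted at most once. Every other move makes an edge integral. The algorithm thus stops after at most $2m$ moves, each found in polynomial time, and Lemma 5 completes the proof. $\square$

## 4. Application to Adaptive Match-Making

We now return to the question of the introduction. Let $\rho$ be as in (1).

**Theorem 9.** *The following hold for adaptive match-making with personal utilities.*

*(a) For every feasible policy $\pi$ there is a random feasible schedule $M$ with $\mathbb E[f_v(M)]\ge\rho\cdot\mathrm{val}_v(\pi)$ for all $v$.*

*(b) A random feasible schedule with $\mathbb E[\sum_vf_v(M)]\ge(\rho-\epsilon)\,\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\epsilon$.*

*(c) Both statements hold with $1-1/e$ in place of $\rho$ if the schedule, but not the policy, may give each person $d(v)+1$ dates.*

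The link between policies and fractional points is an inequality that is essentially due to Asadpour and Nazerzadeh [7]. We include its short proof. Let $F_v$ be the multilinear extension of $f_v$.

**Lemma 10.** *Let $\pi$ be a feasible policy, and let $z_e:=\mathbb P[e\in E(\pi,\Phi)]$. Then $z\in P$, and for all $v$ and all $x\in[0,1]^E$,*

$$\mathrm{val}_v(\pi)\le F_v(x)+\langle z,\nabla F_v(x)\rangle.$$

PROOF. The vector $z$ is an average of feasible sets, so $z\in P$. Independently of $\pi$ and $\Phi$, draw a copy $\Phi'$ of $\Phi$, and form a set $B$ by including each pair $(e,\Phi'(e))$, for $e\in\delta(v)$, independently with probability $x_e$. Let $B_{-e}$ be $B$ without its pair for $e$. By monotonicity and submodularity, the realized utility of $v$ under $\pi$ is at most

$$\hat f_v(B)+\sum_{e\in\delta(v)}\mathbf 1[e\in E(\pi,\Phi)]\Big(\hat f_v\big(B_{-e}\cup\{(e,\Phi(e))\}\big)-\hat f_v(B_{-e})\Big).$$

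The first term has expectation $F_v(x)$, and the difference in parentheses has expectation $\partial_eF_v(x)$. The policy decides to select $e$ before seeing $\Phi(e)$, so the indicator is independent of $(B,\Phi(e))$. Taking expectations proves the lemma. $\square$

PROOF OF THEOREM 9. Let $\gamma:=1-1/\max\{5,g\,d_{\min}\}$, so that $\rho=1-\exp(-\gamma)$.

If $g\,d_{\min}\ge5$, every $x\in\gamma P$ has slack at least $1/g$ everywhere. We then use Theorem 3 and put $U:=\emptyset$. Otherwise $\gamma=4/5$, every $x\in\gamma P$ has slack at least $d(v)/5$ at $v$, and we use Theorem 4 with its set $U$.

For $v\in U$, let $\ell_v$ be the vector with entries $f_v(\{e\})$. Such a person has at most one date, so in the notation of Lemma 10 we have $\mathrm{val}_v(\pi)=\langle\ell_v,z\rangle$. Rounding any $x\in\gamma P$ yields a feasible schedule with

$$\mathbb E[f_v(M)]\ge F_v(x)\ \text{ for } v\notin U,\qquad \mathbb E[f_v(M)]\ge0.7\,\langle\ell_v,x\rangle\ \text{ for } v\in U. \qquad (5)$$

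If $U\ne\emptyset$, then $0.7\gamma=0.56>1-\exp(-4/5)=\rho$.

(a) By Lemma 10, the function $\varphi(t):=F_v(tz)$ satisfies $\varphi'\ge\mathrm{val}_v(\pi)-\varphi$ and $\varphi(0)=0$. Hence $F_v(\gamma z)\ge\rho\cdot\mathrm{val}_v(\pi)$. Now apply (5) to $x=\gamma z$.

(b) We use the continuous greedy algorithm [2], with Feldman's time-dependent weights [13] to accommodate the linear terms. Put

$$F:=\sum_{v\notin U}F_v,\qquad \ell:=0.7\sum_{v\in U}\ell_v,\qquad W:=\max_e\sum_vf_v(\{e\}).$$

Single edges are feasible, so $W\le\mathrm{OPT}$. The first derivatives of $F$ lie in $[0,W]$, and its second derivatives lie in $[-W,0]$. Let $z$ be the marginals of an optimal policy. Split its value as $\mathrm{OPT}=\mathrm{OPT}_1+\mathrm{OPT}_2$, where $\mathrm{OPT}_2$ is the share of the people in $U$.

Let $N:=\lceil2m^2/\epsilon\rceil$, $\eta:=\gamma/N$, $\theta_i:=(1-\eta)^{N-i}$ and $x^0:=0$. For $i=0,\dots,N-1$, compute an estimate $D^i$ of $\nabla F(x^i)$, find $y^i\in P$ maximizing $\langle y,\theta_{i+1}D^i+\ell\rangle$, and set $x^{i+1}:=x^i+\eta y^i$. Then $x^N\in\gamma P$.

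To estimate $\partial_eF$, sample the sets $B_{-e}$ of Lemma 10 and average exactly over the outcome of $e$. This gives an unbiased sample in $[0,W]$. With $\lceil m/\epsilon\rceil^2$ samples per edge, the error $\xi_i:=\|D^i-\nabla F(x^i)\|_1$ has expectation at most $\epsilon W/2$.

Let $\Gamma_i:=\theta_iF(x^i)+\langle\ell,x^i\rangle$. By Taylor's theorem, the choice of $y^i$, and Lemma 10, in that order,

$$\begin{aligned}
\Gamma_{i+1}-\Gamma_i&\ge\eta\theta_{i+1}\big(F(x^i)+\langle y^i,\nabla F(x^i)\rangle\big)+\eta\langle\ell,y^i\rangle-\eta^2m^2W\\
&\ge\eta\theta_{i+1}\big(F(x^i)+\langle z,\nabla F(x^i)\rangle\big)+\eta\langle\ell,z\rangle-\eta\xi_i-\eta^2m^2W\\
&\ge\eta\theta_{i+1}\mathrm{OPT}_1+0.7\,\eta\,\mathrm{OPT}_2-\eta\xi_i-\eta^2m^2W.
\end{aligned}$$

We have $\Gamma_0=0$ and $\sum_i\eta\theta_{i+1}=1-(1-\eta)^N\ge\rho$. Summing over $i$ gives

$$\mathbb E\big[F(x^N)+\langle\ell,x^N\rangle\big]\ge\rho\,\mathrm{OPT}-\epsilon W.$$

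Now apply (5) to $x^N$.

(c) Take $\gamma=1$ and $U=\emptyset$. Every point of $P$ has slack at least 1 with respect to the capacities $d(v)+1$, so Theorem 3 applies. The arguments for (a) and (b) are unchanged. $\square$

Finally, we show that $1-1/e$ cannot be improved, and that a sharper analysis of the greedy policy could not match Theorem 9. The example in (b) adapts one from [7].

**Theorem 11.** *The following hold already for bipartite graphs.*

*(a) Unless $NP=RP$, no polynomial-time policy achieves a constant ratio above $1-1/e$.*

*(b) Schedules cannot guarantee a constant fraction above $1-1/e$ of $\mathrm{OPT}$, even when the objective is the number of people with a good date.*

*(c) The ratio of the greedy policy is at most $(e-1)/(2e-1)<0.39$.*

PROOF. (a) Take a star with deterministic outcomes, in which the center has a coverage utility and the leaves have utility zero. This is the maximum coverage problem, which is NP-hard to approximate within $1-1/e+\epsilon$ for every $\epsilon>0$ [14].

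(b) Take a complete bipartite graph with $K^3$ people on the left and $K^2$ on the right. All capacities are $K^2$, and each date is good with probability $1/K$. A schedule has at most $K^4$ dates. By concavity, its value is at most

$$K^3\big(1-(1-1/K)^K\big)+K^2=(1-1/e+o(1))K^3.$$

A policy can serve the people on the left in turn, giving each one dates until a date is good or $K^2$ have occurred. It takes partners from the right in cyclic order, continuing where the previous person stopped. The first $K^4$ dates of this process are feasible. The number of dates needed by the first $K^3-K^2$ people has mean at most $K^4-K^3$ and variance at most $2K^5$. By Chebyshev's inequality, it exceeds $K^4$ with probability at most $2/K$. A person's $K^2$ dates all fail with probability at most $\exp(-K)$. Hence $\mathrm{OPT}\ge(1-o(1))K^3$.

(c) Let $c$ have capacity $K$, and let $a_i,b_i,w_i$ have capacity 1 for $1\le i\le K$. The edges are $ca_i$, $a_ib_i$ and $cw_i$, and outcomes are deterministic. Put $\beta_i:=(1-1/K)^{i-1}$.

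The utility of $c$ is the area covered in $K$ disjoint unit squares. The edge $cw_i$ covers square $i$. The edge $ca_i$ covers a strip of area $\beta_i/K$ in every square, and these strips are disjoint. The edge $a_ib_i$ gives $b_i$ utility $\beta_i$. All other utilities are zero.

After $ca_1,\dots,ca_{i-1}$ have been selected, the largest available gain is $\beta_i$, and $ca_i$ attains it. So the greedy policy may select $ca_1,\dots,ca_K$, a maximal feasible set of value $\sum_i\beta_i=(1-1/e+o(1))K$. The remaining edges form a feasible set of value $K+\sum_i\beta_i$. $\square$

## 5. Conclusions

When the objective is a sum of personal utilities, a schedule fixed in advance has a much stronger guarantee than the adaptive greedy policy, and any policy can be imitated for all people at once. On bipartite graphs, $1-1/e$ is both the best polynomial-time ratio and the best ratio attainable without feedback. On general graphs the loss from odd cycles is $O(1/(g\,d_{\min}))$, and one extra date per person removes it. The rounding theorem behind these bounds is sharp. We have not determined the best match-making ratio for graphs with short odd cycles and small hard capacities, which lies between $1-\exp(-4/5)$ and $1-1/e$.
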